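\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ID}{\boldsymbol D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}

\title{The Complexity of Approximately Testing\\ Strongly Zero Duality Gap in Interval Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interval linear program has strongly zero duality gap (DG) if no realization of its data makes both the primal and the dual program infeasible. Novotn\'a, Hlad\'ik and Masa\v r\'ik asked for approximation algorithms for this property. We study the $\varepsilon$-test: either certify strongly zero DG, or find a realization with nonzero DG after the range of every coefficient is enlarged by $\varepsilon\le1$. The data are scaled so that the centers lie in $[-1,1]$ and the radii are at most $\delta\le1$. Let $N$ be the number of variables and constraints, and let $\kappa=\min\{\delta,\varepsilon\}/\varepsilon^2$.

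For programs with inequalities and nonnegative variables, we solve the test deterministically in time $N^{O(\kappa^2\log N)}$, up to a polynomial factor. Under the gap exponential time hypothesis, this exponent is optimal up to a constant factor for all fixed $\delta,\varepsilon$ with $\kappa$ above a constant. For $\kappa\le1/144$, two linear programs suffice. For the other two standard forms, the test is polynomial for every fixed $\varepsilon$. For all three forms and every fixed $a>1/2$, it is NP-hard on inputs with $\varepsilon\ge\delta^a$.
\end{abstract}

\section{Introduction}

Interval linear programming studies linear programs whose coefficients vary independently in given intervals; see \cite{Hla,Rohn}. To pass freely from such a program to its dual, one wants the two optimal values to agree for all realizations of the data. Novotn\'a, Hlad\'ik and Masa\v r\'ik \cite{NHM} introduced this property under the name strongly zero duality gap.

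There is a simple sufficient condition: the primal program is always feasible, or the dual one is. It is also necessary when the constraint matrix is real, but not in general \cite{NHM}. The reason is the dependency problem of interval analysis. One matrix may make the primal infeasible and another the dual, while no single matrix does both.

We ask how much accuracy is lost by ignoring this dependency, and how much time it takes to recover it. For intervals of radius $\delta$, the worst-case loss is of order $\sqrt\delta$. Our main result gives the cost of higher accuracy for programs with inequalities and nonnegative variables, by an algorithm and a matching conditional lower bound. It answers the request for an approximation algorithm that closes \cite{NHM}, and it concerns the form whose complexity was left open there.

\subsection{Problem formulation}

Write $D=(A,b,c)$ for the data of a linear program, where $A\in\R^{m\times n}$, and put $N=m+n$. The norm $\|D\|$ is the largest absolute value of an entry, and distances between data refer to this norm. An \emph{interval linear program} (ILP) $\ID$ assigns a closed interval to each entry. Its members $D\in\ID$ are \emph{scenarios}, and $D_c$ is its center. Table~\ref{tab:types} lists the three standard types.

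\begin{table}[ht]
\centering
\begin{tabular}{cll}
\toprule
Type & Primal: $\min c^\top x$ & Dual: $\max b^\top y$\\
\midrule
(A) & $Ax=b,\ x\ge0$ & $A^\top y\le c$\\
(B) & $Ax\le b$ & $A^\top y=c,\ y\le0$\\
(C) & $Ax\le b,\ x\ge0$ & $A^\top y\le c,\ y\le0$\\
\bottomrule
\end{tabular}
\caption{The standard types.}\label{tab:types}
\end{table}

\paragraph{Duality gap.}
We call $D$ a \emph{gap scenario} if both the primal and the dual program are infeasible. These are exactly the data with nonzero duality gap (DG). An ILP has \emph{strongly zero DG} if it contains no gap scenario.

Multiplying all data by a positive number does not affect this property. We therefore assume throughout that
\[
\|D_c\|\le1\quad\text{and all radii are at most }\delta,\qquad 0<\delta\le1.
\]
The radii may differ and may be zero. For $0<\varepsilon\le1$, let $\ID^\varepsilon$ be the ILP in which every radius, including the zero ones, is increased by $\varepsilon$.

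\begin{definition}
The \emph{$\varepsilon$-test} takes rational $\ID,\delta,\varepsilon$. It must either declare, correctly, that $\ID$ has strongly zero DG, or return a gap scenario of $\ID^\varepsilon$.
\end{definition}

Thus the test must confirm strongly zero DG whenever the property holds with margin $\varepsilon$. Its difficulty for type (C) is governed by
\[
\kappa:=\frac{\min\{\delta,\varepsilon\}}{\varepsilon^2}.
\]

\subsection{Notation, preliminaries and state of the art}

We write $\one$ for the all-ones vector, $\Sigma_n=\{x\in\R^n:x\ge0,\ \one^\top x=1\}$ and $z_+=\max\{z,0\}$. The indicator of an event $B$ is $[B]$. All algorithms are deterministic, and running times omit a factor polynomial in the input length.

The map $(A,b,c)\mapsto(A^\top,c,-b)$ turns type (A) into type (B). It preserves distances and gap scenarios, so proofs need only treat types (B) and (C). By the Farkas lemma, $D$ is a gap scenario if and only if there are $x,y$ with
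\begin{equation}\label{eq:farkas}
Ax\le0,\quad c^\top x<0,\qquad y\ge0,\quad A^\top y\ge0,\quad b^\top y<0,
\end{equation}
where in addition $A^\top y=0$ for type (B) and $x\ge0$ for type (C).

In \emph{gap 3SAT} with constants $\beta\in(0,1)$ and $d$, we are given a 3-CNF formula with $M$ clauses, with each variable in at most $d$ of them. We must distinguish satisfiable formulas from those in which every assignment violates more than $\beta M$ clauses. For suitable $\beta,d$, a 3SAT instance of size $M_0$ reduces in polynomial time to gap 3SAT with $M\le M_0(\log M_0)^{O(1)}$ \cite{Din07}. Hence gap 3SAT is NP-hard. By sparsification \cite{IPZ}, the exponential time hypothesis (ETH) excludes time $2^{O(M^{1-\gamma})}$ for every $\gamma>0$. We use \emph{Gap-ETH} \cite{Din16,MR} in its bounded-occurrence form: for some $\beta,d$ and $\gamma>0$, gap 3SAT cannot be solved in time $2^{\gamma M}$.

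It is known that testing strongly zero DG is co-NP-hard for types (A) and (B), and polynomial for type (C) with a real matrix \cite{NHM}. The separate distances to primal and to dual infeasibility are the basis of Renegar's condition theory \cite{Ren}. We know of no earlier approximation algorithm for strongly zero DG.

The closest methods come from game theory. The tight pairs defined below are, in essence, well-supported approximate equilibria of a zero-sum game with side constraints. Proposition~\ref{prop:sqrt} adapts the known conversion of approximate equilibria into well-supported ones \cite{CDT,DGP}. The sampling method of Lipton, Markakis and Mehta \cite{LMM} gives time $N^{O(\varepsilon^{-2}\log N)}$, and we use it when $\varepsilon=O(\delta)$. Quasi-polynomial lower bounds for free games and for constrained equilibria of general bimatrix games appear in \cite{AIM,BKW,DFS}. From them we take the ideas of grouping clauses into blocks and of forcing a nearly uniform distribution on the blocks. Golowich \cite{Gol} studies the fine-grained complexity of approximate equilibria and free games. He also encodes vectors by a set whose convex hull contains a scaled cube, as we do in Proposition~\ref{prop:red}.

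\subsection{Our results}

For type (C), we solve the $\varepsilon$-test in time $N^{O(\kappa^2\log N)}$ (Thm.~\ref{thm:algC}). Under Gap-ETH, the exponent is optimal up to a constant factor for all fixed $\delta,\varepsilon$ with $\kappa\ge\kappa_0$, where $\kappa_0$ is a constant (Thm.~\ref{thm:eth}). For example, any constant fraction of the accuracy $\sqrt\delta$ is reached in time $N^{O(\log N)}$, however small $\delta$ is. Sampling alone would give $N^{O(\delta^{-1}\log N)}$. The main new tool is a rounding theorem for a hierarchy of linear systems (Thm.~\ref{thm:round}). It also yields algebraic certificates of strong duality (Cor.~\ref{cor:cert}).

Types (A) and (B) behave differently: their test is polynomial for every fixed $\varepsilon$ (Thm.~\ref{thm:algB}). Type (C) is usually the easiest form of an ILP, yet under ETH it is the only one of the three without such a scheme. For all types, the exponent $1/2$ of $\delta$ is the best that polynomial time can achieve unless $\mathsf P=\mathsf{NP}$ (Thm.~\ref{thm:np}). Table~\ref{tab:results} collects the bounds.

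\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
& Type (C) & Types (A), (B)\\
\midrule
polynomial if & $\varepsilon\ge12\sqrt\delta$ & $\varepsilon\ge12\sqrt{N\delta}$\\
upper bound for all $\delta,\varepsilon$ & $N^{O(\kappa^2\log N)}$ & $N^{O(\varepsilon^{-2}\log(2/\varepsilon))}$\\
fixed $\delta,\varepsilon$ with $\kappa\ge\kappa_0$ & $N^{\Omega(\kappa^2\log N)}$ under Gap-ETH & polynomial\\
$\varepsilon\ge N^p\delta^a$; fixed $p\ge0$, $a>1/2$ & NP-hard & NP-hard\\
\bottomrule
\end{tabular}
\caption{Complexity of the $\varepsilon$-test, Theorems \ref{thm:algC}--\ref{thm:np}.}\label{tab:results}
\end{table}

\section{Duality Gap Characterizations}

We first describe closeness to a gap scenario without reference to the perturbed data. We then relax this description, first to two linear systems and then to a hierarchy.

\subsection{Tight pairs}

\begin{definition}
Let $\theta\ge0$. For type (C), a \emph{$\theta$-pair} for $D$ is a pair $(x,y)\in\Sigma_n\times\Sigma_m$ with
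\[
Ax\le\theta\one,\quad c^\top x\le\theta,\qquad A^\top y\ge-\theta\one,\quad b^\top y\le\theta.
\]
For type (B), we allow any $x$ with $\|x\|_1=1$ and also require $A^\top y\le\theta\one$. A $\theta$-pair is \emph{tight} if
\[
y_i>0\ \Rightarrow\ (Ax)_i\ge-\theta,\qquad x_j\ne0\ \Rightarrow\ (A^\top y)_j\le\theta.
\]
\end{definition}

\begin{proposition}\label{prop:tight}
If a gap scenario lies within distance $\theta$ of $D$, then $D$ has a tight $\theta$-pair. Conversely, from a tight $\theta$-pair with $\theta>0$ one can compute in polynomial time a gap scenario within distance $3\theta$ of $D$.
\end{proposition}

\begin{proof}
Take $x,y$ satisfying \eqref{eq:farkas} for a gap scenario $D'$, with $\|x\|_1=\|y\|_1=1$. Then $0\le y^\top A'x\le0$, so they form a tight $0$-pair for $D'$. Passing to $D$ changes each linear form by at most $\theta$.

Conversely, put $u=\max\{Ax,-\theta\one\}$ and $v=\min\{A^\top y,\theta\one\}$ entrywise. Their entries lie in $[-\theta,\theta]$. Tightness gives $\tau:=y^\top Ax=y^\top u=x^\top v$, so $|\tau|\le\theta$. Choose $p\in\{\pm1\}^n$ with $p^\top x=1$ and set
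\[
A'=A-up^\top-\one v^\top+\tau\one p^\top,\qquad b'=b-2\theta\one,\qquad c'=c-2\theta p.
\]
Then $A'x=Ax-u\le0$ and $A'^\top y=A^\top y-v\ge0$, and the latter vector is zero for type (B). Also $b'^\top y\le-\theta$ and $c'^\top x\le-\theta$. Thus \eqref{eq:farkas} holds.
\end{proof}

\subsection{The square root bound}

Only tightness links $x$ to $y$. Dropping it costs a square root.

\begin{proposition}\label{prop:sqrt}
Let $\|D\|\le1$ and $0<\theta\le1$. From a $\theta$-pair for $D$ one can compute in polynomial time a gap scenario within distance $12\sqrt\theta$ of $D$.
\end{proposition}

\begin{proof}
For type (C), the vectors $s=\theta\one-Ax$ and $s'=\theta\one+A^\top y$ are nonnegative, and $y^\top s+x^\top s'=2\theta$. Set to zero all $y_i$ with $s_i>2\sqrt\theta$ and all $x_j$ with $s'_j>2\sqrt\theta$. Each vector loses mass less than $\sqrt\theta$. After normalization, each has moved by at most $2\sqrt\theta$ in the $1$-norm. The result is a tight $4\sqrt\theta$-pair. For type (B), we have $y^\top s\le2\theta$ and it suffices to modify $y$. Apply Proposition~\ref{prop:tight} with the least $\theta'\ge\theta$ for which the result is a tight $\theta'$-pair; this number is rational for rational input.
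\end{proof}

Suppose that one scenario of $\ID$ has an infeasible primal and another has an infeasible dual. Their Farkas vectors form a $\delta$-pair for $D_c$, so there is a gap scenario within $12\sqrt\delta$ of $D_c$. This order is sharp.

\begin{example}
Let $\eta=\sqrt\delta/2$. Consider the type (C) ILP with all radii $\delta$ and center
\[
\min\,-x\quad\text{subject to}\quad 0\cdot x\le\eta,\quad-\eta x\le-1,\quad x\ge0.
\]
The center is unbounded, so its dual is infeasible. Replacing the coefficient $0$ by $\delta=4\eta^2$ makes the primal infeasible. Now take data at distance less than $\eta$ from the center. If the dual is infeasible, the first coefficient is nonpositive by \eqref{eq:farkas}. The first right-hand side is positive and the second coefficient is negative, so every large $x$ is feasible. Hence no gap scenario is closer than $\sqrt\delta/2$.
\end{example}

\subsection{A hierarchy of linear systems for type (C)}

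Fix type (C) data $D$ and $\delta>0$. Put $s_i(x)=\delta-(Ax)_i$ and $s'_j(y)=\delta+(A^\top y)_j$. Let $\cP$ consist of the polynomials
\begin{gather*}
x_j,\quad y_i,\quad s_i,\quad s'_j,\quad \delta-c^\top x,\quad\delta-b^\top y,\quad\pm(1-\one^\top x),\quad\pm(1-\one^\top y),\\
y_i(2\delta-s_i),\qquad x_j(2\delta-s'_j).
\end{gather*}
Nonnegativity of the first line describes the $\delta$-pairs. The second line adds tightness.

The \emph{system of level $K$} asks for a linear functional $\Lambda$ on polynomials of degree at most $2K$ such that $\Lambda(1)=1$ and $\Lambda$ is nonnegative on every product of at most $K$ members of $\cP$. This is a linear system of size $N^{O(K)}$, of the kind introduced in \cite{Han,SA}. Evaluation at a tight $\delta$-pair solves it. The next theorem is an approximate converse.

\begin{theorem}\label{thm:round}
There is an absolute constant $C$ with the following property. Let $D$ be of type (C) with $\|D\|\le1$, let $0<2\delta\le\eta\le1/6$, and let $T\ge C\delta^2\eta^{-4}\log N$ be an integer. If the system of level $2T$ is feasible, then $D$ has a tight $6\eta$-pair. For rational input, one can be found in time $N^{O(T)}$.
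\end{theorem}

We need a comparison of two random sequences that is uniform over linear forms. General laws of this kind are developed in \cite{RST}. To avoid extra logarithms we give a direct proof. It combines a mistake bound for multiplicative weights \cite{Lit} with the enumeration of mistake times from \cite{BPS}.

\begin{lemma}\label{lem:compare}
Let $\zeta_t,\zeta'_t\in[-1,1]^k$, $t=1,\dots,T$, be random vectors on a finite probability space, adapted to a filtration $(\mathcal F_t)$. Suppose that $\zeta_t$ and $\zeta'_t$ have the same conditional law given $\mathcal F_{t-1}$. Then
\[
\E\ \max_{0\le u\le T}\ \max_{\|w\|_1\le1}\ \sum_{t\le u}\bigl((w^\top\zeta'_t)_+-6(w^\top\zeta_t)_+\bigr)=O\bigl(\sqrt{T\ln(2k)}\bigr).
\]
\end{lemma}

\begin{proof}
Replace each vector $\zeta$ by $(\zeta,-\zeta)$, so that $w$ may range over $\Sigma_{2k}$. For $0<\gamma\le1$ put
\[
Z_\gamma=\max_{u,w}\sum_{t\le u}\bigl([w^\top\zeta'_t>3\gamma]-2[w^\top\zeta_t>\gamma]\bigr),\qquad B=\frac{2\ln(2k)}{\gamma^2}>1.
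\]
The maximum in the lemma is at most $3\int_0^1Z_\gamma\,d\gamma$.

A word $\pi\in\{+,-,0\}^T$ defines a predictable sequence $w_t\in\Sigma_{2k}$. Start with the uniform vector $w_1$. Let $g_t$ be $\zeta'_t$, $-\zeta_t$ or $0$ when $\pi_t$ is $+$, $-$ or $0$, respectively, and let $w_{t+1,l}$ be proportional to $w_{t,l}\exp(\gamma g_{t,l})$. Put
\[
X_t=[w_t^\top\zeta_t>2\gamma],\qquad X'_t=[w_t^\top\zeta'_t>2\gamma].
\]

Given $w$ and a point of the probability space, choose a word letter by letter. Take $+$ if $w^\top\zeta'_t>3\gamma$ and $X'_t=0$. Otherwise take $-$ if $w^\top\zeta_t\le\gamma$ and $X_t=1$. In all other cases take $0$. At a nonzero letter we have $(w-w_t)^\top g_t>\gamma$. By Hoeffding's lemma, the relative entropy of $w$ with respect to $w_t$ then decreases by
\[
\gamma w^\top g_t-\ln\sum_lw_{t,l}\exp(\gamma g_{t,l})\ \ge\ \gamma(w-w_t)^\top g_t-\gamma^2/2\ \ge\ \gamma^2/2.
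\]
It starts at no more than $\ln(2k)$ and stays nonnegative, so there are at most $B$ nonzero letters. The $t$th summand of $Z_\gamma$ is at most $X'_t-2X_t$ at a zero letter, and at most $X'_t-2X_t+3$ at any letter. Hence
\[
Z_\gamma\le3B+\max_{\pi,u}\sum_{t\le u}(X'_t-2X_t),
\]
where $\pi$ ranges over words with at most $B$ nonzero letters. If $B\le T$, their number is $\sum_{l\le B}\binom Tl2^l\le(2eT/B)^B$.

Fix such a word. Checking four cases gives $(3/2)^{X'_t-2X_t}\le1+(X'_t-X_t)/2$, and the right side has conditional mean $1$. So $(3/2)^{\sum_{t\le u}(X'_t-2X_t)}$ is a nonnegative supermartingale. By the maximal inequality, the sum in the exponent ever reaches $z\ge0$ with probability at most $(2/3)^z$. A union bound over the words gives $\E Z_\gamma=O(B\ln(2eT/B))$ whenever $B\le T$.

This condition means $\gamma\ge\gamma_0:=\sqrt{2\ln(2k)/T}$. For smaller $\gamma$ use $Z_\gamma\le T$. Substituting $\gamma=v\gamma_0$, we obtain
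\[
\int_0^1\E Z_\gamma\,d\gamma\le T\gamma_0+O(T\gamma_0)\int_1^\infty\frac{\ln(2ev^2)}{v^2}\,dv=O(T\gamma_0).\qedhere
\]
\end{proof}

Rounding a hierarchy by repeated conditioning is a known method \cite{BRS}. Here we condition on only a random half of the samples and average the conditional means over the other half of the rounds. Comparing the two halves shows that the mass on rows with large slack can be moved to rows with small slack.

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Let $\Lambda$ solve the system of level $2T$.

\emph{Step 1: a random process.}
An \emph{outcome} is a row $i$ or a column $j$. Given a $\delta$-pair $(x^t,y^t)$, define two families of affine polynomials in $(x,y)$, indexed by outcomes:
\[
\alpha^t_i=\frac{y_i\,s_i(x^t)}{2\delta},\quad
\alpha^t_j=\frac{x^t_j\,s'_j(y)}{2\delta};\qquad
\tilde\alpha^t_i=\frac{y^t_i\,s_i(x)}{2\delta},\quad
\tilde\alpha^t_j=\frac{x_j\,s'_j(y^t)}{2\delta}.
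\]
Each is a nonnegative multiple of a member of $\cP$. The terms containing $A$ cancel in the sums, so
\[
\sum_o\alpha^t_o=\tfrac12(1+\one^\top y),\qquad\sum_o\tilde\alpha^t_o=\tfrac12(1+\one^\top x).
\]
Consequently, for every product $Q$ of fewer than $2T$ members of $\cP$,
\begin{equation}\label{eq:sum}
\sum_o\Lambda(Q\alpha^t_o)=\sum_o\Lambda(Q\tilde\alpha^t_o)=\Lambda(Q).
\end{equation}

The process has rounds $t=1,\dots,T$. Each round produces two outcomes $o_t,\tilde o_t$ and is marked \emph{open} or \emph{hidden}. Let $P_t$ be the product of $\alpha^\tau_{o_\tau}\tilde\alpha^\tau_{\tilde o_\tau}$ over all $\tau<t$. Let $Q_t$ be the same product over the open rounds $\tau<t$ only. In round $t$, put
\[
x^t=\frac{\Lambda(Q_tx)}{\Lambda(Q_t)},\qquad y^t=\frac{\Lambda(Q_ty)}{\Lambda(Q_t)}.
\]
This is a $\delta$-pair, by the constraints on $\Lambda$. Draw $(o_t,\tilde o_t)=(o,\tilde o)$ with probability $\Lambda(P_t\alpha^t_o\tilde\alpha^t_{\tilde o})/\Lambda(P_t)$. Then mark the round by an independent fair coin.

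The \emph{visible history} $\mathcal V_u$ consists of the marks of the rounds before $u$ and the outcomes of the open ones among them. It determines $x^t,y^t$ and both polynomial families for all $t\le u$. A full history of $u-1$ rounds has probability $2^{1-u}\Lambda(P_u)$. Summing over the hidden outcomes by \eqref{eq:sum}, we see that $\mathcal V_u$ has probability $2^{1-u}\Lambda(Q_u)$. In particular, by induction, all denominators that occur are positive.

Write $s^t_i=s_i(x^t)$. If $t<u$ is hidden, or if $t=u$, the same summation gives for every row $i$
\begin{equation}\label{eq:post}
\Pr(o_t=i\mid\mathcal V_u)=\frac{y^u_is^t_i}{2\delta},\qquad
\Pr(\tilde o_t=i\mid\mathcal V_u)=\frac{y^t_is^u_i}{2\delta}.
\end{equation}

\emph{Step 2: the rows to keep.}
Let $H$ be the set of hidden rounds, and put
\[
S^t_i=\sum_{\tau\in H,\ \tau<t}s^\tau_i,\qquad
F_t=\{i:S^t_i\le\eta T\},\qquad
I=\{i:S^{T+1}_i\le2\eta T\}.
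\]
The sets $F_t$ decrease with $t$, and $\mathcal V_t$ determines $F_t$.

Suppose that round $t$ is open and $o_t=i\in F_t$. Every later $Q_u$ contains the factor $y_i$. Since $y_i(2\delta-s_i)\in\cP$, we get $s^u_i\le2\delta\le\eta$ for all $u>t$. Therefore
\begin{equation}\label{eq:keep}
t\notin H\text{ and }o_t\in F_t\quad\Longrightarrow\quad o_t\in I.
\end{equation}

For each row $i\notin I$, we claim that
\begin{equation}\label{eq:charge}
\eta T\sum_{u\in H}y^u_i\ \le\ \sum_{u\in H}\ \sum_{\substack{t\in H,\ t\le u\\ i\in F_t}}\bigl(y^u_is^t_i+y^t_is^u_i\bigr).
\end{equation}
Indeed, for $u\in H$ the coefficient of $y^u_i$ on the right is
\[
\sum_{t\in H,\ t\le u,\ i\in F_t}s^t_i\ +\ [i\in F_u]\,(S^{T+1}_i-S^u_i).
\]
If $i\notin F_u$, the first term exceeds $\eta T$, since it includes all hidden rounds up to the one in which $S_i$ passed $\eta T$. If $i\in F_u$, the second term exceeds $\eta T$.

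\emph{Step 3: moving the mass to $I$.}
Let $\varphi_i=(A_{i1},\dots,A_{in},b_i,1)\in[-1,1]^{n+2}$. Let $\rho_{\rm row}$ be the distance in the maximum norm from $\sum_{u\in H}\sum_iy^u_i\varphi_i$ to the convex cone generated by $\{\varphi_i:i\in I\}$. By linear programming duality,
\begin{equation}\label{eq:dist}
\rho_{\rm row}=\max\Bigl\{\sum_{u\in H}\sum_iy^u_i\,w^\top\varphi_i:\ \|w\|_1\le1,\ w^\top\varphi_i\le0\text{ for all }i\in I\Bigr\}.
\end{equation}

Put $\xi_t=\varphi_{o_t}$ if $o_t$ is a row in $F_t$, and $\xi_t=0$ otherwise. Define $\tilde\xi_t$ from $\tilde o_t$ in the same way. Apply Lemma~\ref{lem:compare} to these three choices of $(\zeta'_t,\zeta_t)$:
\[
\bigl([t\in H]\xi_t,\ [t\notin H]\xi_t\bigr),\qquad
\bigl([t\in H]\tilde\xi_t,\ [t\notin H]\tilde\xi_t\bigr),\qquad
\bigl([t\notin H]\tilde\xi_t,\ [t\notin H]\xi_t\bigr).
\]
For the first two, use the filtration of full histories; the conditional laws agree because the coin is fair. For the third, use $\mathcal F_t=\mathcal V_{t+1}$; the laws agree by \eqref{eq:post} with $t=u$. Let $Z_1,Z_2,Z_3\ge0$ be the three maxima in the lemma and put $Z=Z_1+Z_2+6Z_3$. Then $\E Z=O(\sqrt{T\log N})$, and for all $u$ and all $\|w\|_1\le1$,
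\[
\sum_{t\in H,\ t\le u}\bigl((w^\top\xi_t)_++(w^\top\tilde\xi_t)_+\bigr)\le42\sum_{t\notin H,\ t\le u}(w^\top\xi_t)_++Z.
\]

Fix $w$ and take the conditional expectation given $\mathcal V_{u+1}$. If $u\in H$, then $(x^{u+1},y^{u+1})=(x^u,y^u)$, so \eqref{eq:post} gives
\begin{equation}\label{eq:cond}
\frac1{2\delta}\sum_{t\in H,\ t\le u}\ \sum_{i\in F_t}(w^\top\varphi_i)_+\bigl(y^u_is^t_i+y^t_is^u_i\bigr)
\le42\sum_{t\notin H,\ t\le u}(w^\top\xi_t)_++\E(Z\mid\mathcal V_{u+1}).
\end{equation}
This holds for every $w$ on every run of positive probability. We may therefore use it with the maximizer $w$ of \eqref{eq:dist}, although that vector depends on the whole run. For this $w$, the sum on the right of \eqref{eq:cond} vanishes by \eqref{eq:keep}. Multiply \eqref{eq:charge} by $(w^\top\varphi_i)_+$, sum over $i\notin I$, and apply \eqref{eq:cond} for each $u\in H$. We get
\[
\eta T\rho_{\rm row}\le2\delta\sum_{u=1}^T\E(Z\mid\mathcal V_{u+1}),
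\qquad\text{hence}\qquad
\E\rho_{\rm row}\le\frac{2\delta}\eta\,\E Z=O\Bigl(\frac\delta\eta\sqrt{T\log N}\Bigr).
\]

\emph{Step 4: the tight pair.}
Steps 2 and 3 apply to the columns of the same process. Exchange $o_t$ with $\tilde o_t$, replace $y_i,s_i$ by $x_j,s'_j$, and use the vectors $(A_{1j},\dots,A_{mj},c_j,1)$. This gives a set $J$ of columns and a distance $\rho_{\rm col}$ with the same bound.

For large enough $C$ we have $\E(\rho_{\rm row}+\rho_{\rm col})<\eta T/4$. Also $|H|\ge T/2$ with probability at least $1/2$. By Markov's inequality, some run has $|H|\ge T/2$ and $\rho_{\rm row},\rho_{\rm col}\le\eta|H|$.

For this run let $(\bar x,\bar y)$ be the average of $(x^u,y^u)$ over $u\in H$. It is a $\delta$-pair, with $s_i(\bar x)\le4\eta$ for $i\in I$ and $s'_j(\bar y)\le4\eta$ for $j\in J$. The bound on $\rho_{\rm row}$ gives $\hat y\ge0$, supported on $I$, such that $A^\top\hat y$, $b^\top\hat y$ and $\one^\top\hat y$ are entrywise within $\eta$ of their values at $\bar y$. Likewise we get $\hat x\ge0$ supported on $J$. These vectors satisfy the inequalities of a tight $5\eta$-pair, and each has mass at least $1-\eta\ge5/6$. After normalization they form a tight $6\eta$-pair.

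To find such a pair, enumerate the at most $(N^2+1)^T$ visible histories and compute $I,J$ for each. With supports restricted to $I,J$, and tightness imposed on all of $I,J$, the search for $x$ and $y$ consists of two linear programs. Each $Q_t$ is a positive multiple of a product of members of $\cP$, and the multiple cancels in $x^t,y^t$. So all numbers have length polynomial in the size of the system of level $2T$.
\end{proof}

\section{Computational Complexity}

We now prove the bounds in Table~\ref{tab:results}.

\subsection{Algorithms}

\begin{theorem}\label{thm:algC}
For type (C), the $\varepsilon$-test can be solved in time $N^{O(\kappa^2\log N)}$. If $\kappa\le1/144$, or equivalently $\varepsilon\ge12\sqrt\delta$, it can be solved in polynomial time using two linear programs.
\end{theorem}

\begin{proof}
Suppose that $\varepsilon\ge12\sqrt\delta$. Two linear programs decide whether $D_c$ has a $\delta$-pair. If it has none, DG is strongly zero by Proposition~\ref{prop:tight}. Otherwise Proposition~\ref{prop:sqrt} gives a gap scenario of $\ID^\varepsilon$.

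Next suppose that $\varepsilon\ge36\delta$. Apply Theorem~\ref{thm:round} to $D_c$ with $\eta=\varepsilon/18$ and $T=O(1+\kappa^2\log N)$. If the system is infeasible, there is no tight $\delta$-pair, so DG is strongly zero. Otherwise we get a tight $(\varepsilon/3)$-pair, and hence a gap scenario within $\varepsilon$ of $D_c$.

Finally, let $\varepsilon<36\delta$, so that $\kappa\ge1/(36\varepsilon)$. Here we sample as in \cite{LMM}. A gap scenario $D\in\ID$ has $\|D\|\le2$ and a tight $0$-pair. Draw $k=O(\varepsilon^{-2}\log N)$ independent indices from each vector of this pair. By Hoeffding's inequality, with positive probability the two empirical distributions form a tight $(\varepsilon/3)$-pair for $D$. Enumerate all pairs of such distributions; there are at most $N^{2k}$. For a fixed pair, being a tight $(\varepsilon/3)$-pair is a system of linear conditions on $D\in\ID$. If all these systems are infeasible, DG is strongly zero. Otherwise apply Proposition~\ref{prop:tight}.
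\end{proof}

Free variables allow cancellation, which makes the test easier for fixed $\varepsilon$.

\begin{theorem}\label{thm:algB}
For types (A) and (B), the $\varepsilon$-test can be solved in time $N^{O(\varepsilon^{-2}\log(2/\varepsilon))}$. If $\varepsilon\ge12\sqrt{N\delta}$, it can be solved in polynomial time.
\end{theorem}

\begin{proof}
Consider type (B) and put $\theta=\varepsilon/3$. We use a standard linearization. Suppose that $y\in\Sigma_m$ and that the row $(A_i,b_i)$ must lie in a given polytope whenever $y_i>0$. These conditions, and any linear conditions on $\sum_iy_i(A_i,b_i)$, are linear in the variables $y_i$ and $y_i(A_i,b_i)$. Fix an integer $k\ge8\theta^{-2}\ln(4N)$ with $k=O(\varepsilon^{-2}\log N)$.

Let $n\ge k$. Search by linear programming for $D\in\ID$ and $y\in\Sigma_m$ with $A^\top y=0$ and $b^\top y\le0$. If there are none, DG is strongly zero. Otherwise try all $2^k$ vectors $x$ whose first $k$ entries are $\pm1/k$ and whose other entries vanish. By Hoeffding's inequality, one of them has $\|Ax\|_\infty\le\theta$ and $|c^\top x|\le\theta$. Then $(x,y)$ is a tight $\theta$-pair for $D$, and Proposition~\ref{prop:tight} applies.

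Let $n<k$. Enumerate all $x$ with $\|x\|_1=1$ whose entries are multiples of $1/\lceil2n/\theta\rceil$. There are $(2/\varepsilon)^{O(n)}$ of them, and every vector of unit $1$-norm is within $\theta/2$ of one in that norm. So every gap scenario in $\ID$ has a tight $\theta$-pair with $x$ in this list. For fixed $x$, we can search for suitable $D\in\ID$ and $y$ in polynomial time. First check that $c$ and each row can be chosen with $c^\top x\le\theta$ and $A_ix\le\theta$. Then use the linearization, requiring $|A_ix|\le\theta$ whenever $y_i>0$. Proposition~\ref{prop:tight} again finishes the test.

For the last claim, $2n$ linear programs decide whether the center has a vector $x$ with $\|x\|_\infty=1$, $Ax\le n\delta\one$ and $c^\top x\le n\delta$. One more searches for the vector $y$ of a $\delta$-pair. Both vectors exist if $\ID$ contains a gap scenario. If both exist, normalization gives an $n\delta$-pair, and Proposition~\ref{prop:sqrt} applies.
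\end{proof}

\subsection{Lower bounds}

All our lower bounds come from one reduction. It uses a small family of sign vectors, obtained by the fourth moment method \cite{Ber}.

\begin{lemma}\label{lem:signs}
Let $r\ge4$ be a power of four, let $\ell\ge1$ be an integer, and put $q=r\ell$ and $R=2\sqrt r$. In time polynomial in $r2^\ell$ one can construct a set $\cH\subseteq\{\pm1\}^q$ of size at most $r^42^\ell$ such that
\[
\max_{h\in\cH}h^\top v\ge\|v\|_1/R\qquad\text{for all }v\in\R^q.
\]
In particular, the convex hull of $\cH$ contains $[-1/R,1/R]^q$.
\end{lemma}

\begin{proof}
Evaluate a random polynomial of degree at most three at all points of the field with $r$ elements, and turn one fixed bit of each value into a sign. This gives a random vector $u\in\{\pm1\}^r$ with four-wise independent uniform entries and at most $r^4$ values. For $v\in\R^r$ we have $\E(u^\top v)^2=\|v\|_2^2$ and $\E(u^\top v)^4\le3\|v\|_2^4$. H\"older's inequality gives $\E|u^\top v|\ge\|v\|_2/\sqrt3\ge\|v\|_1/R$.

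Let $\cH$ consist of all vectors $(\pm u,\dots,\pm u)$ with $\ell$ freely chosen signs. For $v=(v_1,\dots,v_\ell)$, the maximum is at least $\E\sum_l|u^\top v_l|\ge\|v\|_1/R$. The last claim follows by comparing support functions.
\end{proof}

\begin{proposition}\label{prop:red}
For all rational $\beta\in(0,1)$ and integers $d\ge1$ there is a rational $c_0>0$ with the following property. Take a gap 3SAT formula with $M$ clauses, rationals $0<\delta\le\varepsilon\le1$, and a power of four $r$ with
\[
4\le r\le M,\qquad\sqrt r\le c_0\,\delta/\varepsilon^2.
\]
Put $\ell=\lceil\sqrt{M/r}\,\rceil$. In time $r^{O(1)}2^{O(\ell)}$ one can construct a type (C) ILP $\ID$ with $\|D_c\|\le1$, all radii equal to $\delta$, and $N\le r^{O(1)}2^{O(\ell)}$, such that:
\begin{itemize}
\item[(i)] if the formula is satisfiable, then $\ID$ contains a gap scenario;
\item[(ii)] if $D_c$ has a tight $2\varepsilon$-pair, then some assignment violates at most $\beta M$ clauses.
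\end{itemize}
\end{proposition}

\begin{proof}
\emph{Parameters.}
Take $q,R,\cH$ from Lemma~\ref{lem:signs} and put
\[
\theta=2\varepsilon,\qquad\sigma=192\,d\theta/\beta,\qquad\mu=\delta/(2\sigma)\le1.
\]
Up to factors depending only on $\beta$ and $d$, the quantities $\theta R/\mu$ and $R\sigma$ are at most $c_0$ and $c_0\delta/\varepsilon$. We can therefore choose $c_0$ so that
\begin{equation}\label{eq:param}
\theta R\le\beta\mu/32,\qquad2dR\sigma\le1.
\end{equation}

\emph{Encoding assignments.}
We have $M\le q\ell\le4M$. Split the clauses into $q$ blocks, possibly empty, of at most $\ell$ clauses each. Let $V_k$ be the set of variables of block $k$, so $|V_k|\le3\ell$. Colour the variables greedily with $L=3d\ell$ colours so that the colours within each $V_k$ are distinct. For each variable $j$, fix a block $k(j)$ containing it. For a colour $\chi$ and $h\in\cH$, define
\[
z^{\chi,h}_j=\begin{cases}LR\,h_{k(j)}&\text{if $j$ has colour $\chi$,}\\0&\text{otherwise.}\end{cases}
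\]

Every assignment $z^*$, viewed as a sign vector, is a convex combination of these vectors. Indeed, the map $j\mapsto k(j)$ is injective on each colour class. By Lemma~\ref{lem:signs}, some convex combination of the $z^{\chi,h}$ with fixed $\chi$ equals $Lz^*$ on that class and zero elsewhere. Now average over the $L$ colours.

For $g\in\{-1,0,1\}^{V_k}$ define the affine function
\[
f_{k,g}(z)=\frac1{3\ell}\sum_{j\in V_k}(g_jz_j-|g_j|).
\]
It takes values in $[-2,0]$ on assignments. Each $V_k$ has at most one variable of a given colour, so $|f_{k,g}(z^{\chi,h})|\le1+dR\le2dR$.

\emph{The program.}
There is a \emph{code column} for each $(\chi,h)$ and a \emph{test column} for each $h\in\cH$. There are a \emph{main row} and a \emph{mirror row} for each block $k$ and each $g\in\{\pm1\}^{V_k}$ that satisfies all its clauses. There is a \emph{box row} for each $k$ and each $g\in\{-1,0,1\}^{V_k}$. The center $D_c=(A,b,c)$ is
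\[
\begin{array}{l|cc|c}
&\text{code column }(\chi,h)&\text{test column }h&b\\\hline
\text{main row }(k,g)&\sigma f_{k,g}(z^{\chi,h})&h_k&0\\
\text{mirror row }(k,g)&-\mu\sigma f_{k,g}(z^{\chi,h})&-\mu\,\one^\top h/q&0\\
\text{box row }(k,g)&\sigma f_{k,g}(z^{\chi,h})&0&1\\\hline
c&0&1&
\end{array}
\]
By \eqref{eq:param}, $\|D_c\|\le1$. Moreover $N\le3q\cdot27^\ell+(L+1)r^42^\ell$.

\emph{Proof of (i).}
Let $z^*$ satisfy the formula. Let $x$ be a distribution on the code columns under which the mean of $z^{\chi,h}$ is $z^*$. For each $k$, with $g$ the restriction of $z^*$ to $V_k$, give weight $\mu$ to the main row $(k,g)$ and weight $1$ to its mirror row. Normalize these weights to obtain $y$. The table gives $A^\top y=0$ and $b^\top y=c^\top x=0$.

The vector $Ax$ is nonpositive on main and box rows. On mirror rows it is at most $2\mu\sigma=\delta$, and on the support of $y$ it is zero. Subtract $\delta$ from all matrix entries of the mirror rows outside the support of $y$, and from all entries of $b$ and $c$. The resulting scenario of $\ID$ satisfies \eqref{eq:farkas}.

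\emph{Proof of (ii).}
Let $(x,y)$ be a tight $\theta$-pair. The inequalities for $b$ and $c$ show that the box rows have $y$-mass at most $\theta$ and the test columns have $x$-mass at most $\theta$.

Let $p_k$ be the $y$-mass of the main rows of block $k$, and let $\nu$ be the total mass of the mirror rows. The test columns give $h^\top(\frac{\mu\nu}q\one-p)\le\theta$ for all $h\in\cH$. By Lemma~\ref{lem:signs},
\[
\Bigl\|\frac{\mu\nu}q\one-p\Bigr\|_1\le\theta R.
\]
Thus $1\le\theta+\nu+\mu\nu+\theta R$, and \eqref{eq:param} gives $\nu\ge1/4$. It follows that at most $4q\theta R/\mu\le\beta q/8$ blocks have $p_k=0$. These blocks contain at most $\beta M/2$ clauses.

Let $\lambda\ge1-\theta\ge1/2$ be the $x$-mass of the code columns, and put $z=\lambda^{-1}\sum x_{\chi,h}z^{\chi,h}$. On a main or box row $(k,g)$, the value of $Ax$ is within $\theta$ of $\lambda\sigma f_{k,g}(z)$. Hence $f_{k,g}(z)\le4\theta/\sigma$ for every box row. By tightness, $f_{k,g}(z)\ge-4\theta/\sigma$ for every main row in the support of $y$.

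Take a block with $p_k>0$ and a main row $(k,g)$ in the support of $y$. Let $g'_j=g_j$ if $g_jz_j>1$, and $g'_j=0$ otherwise. Using the box row $(k,g')$, we get
\[
\sum_{j\in V_k}(1-g_jz_j)_+=3\ell\bigl(f_{k,g'}(z)-f_{k,g}(z)\bigr)\le\frac{24\ell\theta}\sigma=\frac{\beta\ell}{8d}.
\]
So the assignment $\operatorname{sgn}z$, with $\operatorname{sgn}0=1$, differs from $g$ in at most $\beta\ell/(8d)$ variables. It violates at most $\beta\ell/8$ clauses of this block. Over all blocks with $p_k>0$, this is at most $\beta M/2$ clauses. The total is at most $\beta M$.
\end{proof}

A gap scenario of $\ID^\varepsilon$ lies within $2\varepsilon$ of $D_c$. By Proposition~\ref{prop:tight}, the $\varepsilon$-test for this ILP therefore decides the gap 3SAT instance.

\begin{theorem}\label{thm:eth}
Consider the $\varepsilon$-test for type (C) with fixed rational $\delta,\varepsilon\in(0,1]$.
\begin{itemize}
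\item[(i)] Under Gap-ETH, there are constants $\kappa_0,c_1>0$, independent of $\delta$ and $\varepsilon$, such that for $\kappa\ge\kappa_0$ the test cannot be solved in time $N^{c_1\kappa^2\log N}$.
\item[(ii)] Under ETH, there is a constant $\kappa_0$ such that for $\kappa\ge\kappa_0$ the test cannot be solved in time $N^{(\log N)^{1-\gamma}}$ for any $\gamma\in(0,1)$.
\end{itemize}
\end{theorem}

\begin{proof}
We may replace $\delta$ by $\min\{\delta,\varepsilon\}$, since this keeps $\kappa$ and only restricts the inputs. Take $\beta,d$ from the respective hypothesis, decreasing $\beta$ to a rational number if needed, and put $\kappa_0=2/c_0$. Let $r$ be the largest power of four with $\sqrt r\le c_0\kappa$. Then $r\ge4$ and $\sqrt r\ge c_0\kappa/2$.

For all large $M$, Proposition~\ref{prop:red} takes time $2^{O(\sqrt M)}$ and gives $\log N=O(\sqrt M/\kappa)$. The last implied constant depends only on $\beta$ and $d$. An algorithm as in (i) would solve gap 3SAT in time $2^{O(c_1M)+O(\sqrt M)}$, contradicting Gap-ETH for small $c_1$. An algorithm as in (ii) would solve it in time $2^{O(M^{1-\gamma/2})}$, contradicting ETH.
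\end{proof}

When $\delta$ is part of the input, the same construction becomes a polynomial reduction.

\begin{theorem}\label{thm:np}
Fix $a>1/2$ and $p\ge0$. For each of the types (A), (B) and (C), the $\varepsilon$-test is NP-hard, even on inputs with all radii equal to $\delta$ and with $\varepsilon\ge N^p\delta^a$.
\end{theorem}

\begin{proof}
Let $M\ge4$, and let $r$ be the largest power of four not exceeding $M$. Then $\ell\le2$, so the program in Proposition~\ref{prop:red} has $N\le M^{O(1)}$, independently of $\delta$ and $\varepsilon$. Put $\varepsilon=M^{-t}$ and $\delta=M\varepsilon^2/c_0$. Since $2a>1$, a large enough constant integer $t$ gives
\[
\varepsilon':=\frac\varepsilon{2N}\ge\max\{\delta,\ (2N)^p\delta^a\}.
\]
Proposition~\ref{prop:red} applies and proves the claim for type (C).

For type (B), append the rows $-x\le0$ to the center and give all entries radius $\delta$. The new program has at most $2N$ variables and constraints. If the formula is satisfiable, it still contains a gap scenario.

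Conversely, suppose that its enlargement by $\varepsilon'$ contains one. Then its center has a tight $\theta$-pair $(x,(y,y'))$ with $\theta=\varepsilon/N$, where $y'$ belongs to the new rows. In particular,
\[
x\ge-\theta\one,\qquad\|A^\top y-y'\|_\infty\le\theta,\qquad x_j>\theta\ \Rightarrow\ y'_j=0.
\]
From $1-\|y\|_1=\|y'\|_1\le n\|y\|_1+n\theta$ and $n\theta\le1/2$, we get $\|y\|_1\ge1/(2N)$. Set to zero all entries $x_j\le\theta$; this moves $x$ by at most $n\theta$ in the $1$-norm. Normalizing this vector and $y$ gives a tight $2N\theta$-pair for the original type (C) center. Since $2N\theta=2\varepsilon$, Proposition~\ref{prop:red}(ii) applies. So the $\varepsilon'$-test for type (B) decides gap 3SAT. Type (A) follows by duality.
\end{proof}

The reduction also supplies the hardness result missing for type (C) in \cite{NHM}: exact testing of strongly zero DG is co-NP-hard, even when all radii are equal.

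\section{Certificates for Duality Theorems}

Strongly zero DG implies that the primal and the dual ILP have the same set of optimal values \cite{NHM}. Theorem~\ref{thm:round} shows that, given a margin, this can be proved by a polynomial identity of low degree. Let $\cP$ be formed from $D_c$ and $\delta$.

\begin{corollary}\label{cor:cert}
Let $\ID$ be of type (C).
\begin{itemize}
\item[(i)] If $-1$ is a nonnegative linear combination of products of members of $\cP$, then $\ID$ has strongly zero DG. In particular, its primal and dual optimal value sets coincide.
\item[(ii)] If $36\delta\le\varepsilon\le1$ and $\ID^\varepsilon$ has strongly zero DG, then there is such a combination in which every product has $O(1+\kappa^2\log N)$ factors.
\end{itemize}
\end{corollary}

\begin{proof}
In (i), the members of $\cP$ cannot all be nonnegative at one point. So $D_c$ has no tight $\delta$-pair, and Proposition~\ref{prop:tight} applies.

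In (ii), $D_c$ has no tight $(\varepsilon/3)$-pair. By Theorem~\ref{thm:round} with $\eta=\varepsilon/18$, the system of some level $K=O(1+\kappa^2\log N)$ is infeasible. By the Farkas lemma, $-1$ lies in the cone generated by the products of at most $K$ members of $\cP$.
\end{proof}

\section{Conclusions}

For scaled data of radius $\delta$, treating primal and dual infeasibility separately locates a gap scenario up to an error of order $\sqrt\delta$. For type (C), this accuracy takes two linear programs. Any accuracy $\varepsilon$ can be reached in time $N^{O(\kappa^2\log N)}$, and under Gap-ETH the exponent is optimal for fixed $\delta,\varepsilon$ with $\kappa\ge\kappa_0$. Types (A) and (B) admit polynomial algorithms for every fixed $\varepsilon$.

Several questions remain open.
\begin{itemize}
\item Where between $\kappa=1/144$ and $\kappa=\kappa_0$ does the test for type (C) cease to be polynomial?
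\item Our enlargement affects every coefficient. What can be achieved if real coefficients must stay fixed, or if errors are measured relative to each coefficient?
\item The optimal solution set of an ILP involves the same dependency between $A$ and $A^\top$. Does a similar trade-off hold for its enclosures?
\end{itemize}

\end{document}
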